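# Hardness of PAC learning without zero knowledge or average-case hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

If some language outside BPP has a zero-knowledge argument, then circuits are hard to PAC learn. Xiao (CCC 2009) gave an oracle relative to which the converse fails. We strengthen both of his barriers.

1. There is a classical oracle relative to which learning under the uniform distribution is exponentially hard, even with quantum membership queries and quantum advice. Yet every problem with a classical or quantum zero-knowledge argument is in P, and all of PP, PH and QMA are easy on average for error-prone heuristics.
2. If a language has a zero-knowledge argument relative to every oracle that makes learning hard, then it is in SZK. Xiao proved this for semi-black-box constructions and left the relativizing case open.

## 1 Introduction

In Valiant's PAC model [Val84], a learner sees labelled examples of an unknown function and must predict the label of a fresh point. The main evidence that small circuits are hard to learn comes from cryptography, and very little cryptography is needed. Applebaum, Barak and Xiao [ABX08] noted that $\mathbf{ZK}\ne\mathbf{BPP}$ suffices, because it yields auxiliary-input one-way functions (AIOWF) [OW93].

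Xiao [Xia09] showed that the converse has no relativizing proof. Relative to his oracle, classical polynomial-size circuits cannot learn under the uniform distribution with membership queries, but AIOWF do not exist and $\mathbf{ZK}=\mathbf{BPP}$.

Three later separations are closely related.

- Hirahara and Nanashima [HN21] make distribution-free learning hard while PH has errorless heuristics. Learning under the uniform distribution with membership queries is easy there, by [CIKK16].
- In [HN22] they make that task hard while NP has error-prone heuristics. AIOWF exist in this second world.
- Chen, Morimae and Yamakawa [CMY26] remove auxiliary-input one-way puzzles with a classical oracle, and auxiliary-input EFI pairs with a quantum oracle. NP is hard on average in their worlds.

These results leave room for hardness of learning to imply a weaker conclusion, such as "quantum zero knowledge is non-trivial, or PP is hard on average." We show that even this disjunction has no relativizing proof.

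### 1.1 Our results

**Relativizing proofs:** our learners are quantum circuits with quantum advice and quantum membership queries. Section 2 gives the definitions.

**Theorem 1.1.** *For every $\delta>0$ there are a classical oracle $\mathcal O$ and concepts $R_z:\{0,1\}^{|z|}\to\{0,1\}$, each computed by one $\mathcal O$-query of length $O(|z|)$, such that the following hold relative to $\mathcal O$.*

1. *For all large $n$ and all $n\le t\le 2^{n/50}$, every learner of size $t$ has advantage at most $2^{-n/50}$ on $R_z$ for at least a $t^{-\delta}$ fraction of $z\in\{0,1\}^n$.*
2. *Every promise problem with a weak classical zero-knowledge argument, or with a quantum zero-knowledge argument, is in promise-$\mathbf P$. There are no auxiliary-input one-way functions, one-way puzzles or EFI pairs.*
3. *Every problem in $\mathbf{PP}$, $\mathbf{PH}$ or $\mathbf{QMA}$ is in $\mathbf{HeurP}$ under every samplable distribution.*

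Items 1 and 2 imply Xiao's theorem. "Weak" means that the completeness, soundness and simulation errors need only sum to $1-1/\mathrm{poly}$, with any polynomial number of rounds. In that error regime, [CHKT26] derive AIOWF from constant-round protocols. Our proof decides the problem directly.

By Occam's razor, item 1 makes NP hard in the worst case. So no relativizing argument derives error-prone average-case hardness, even of PP, from worst-case hardness of NP. To our knowledge this was not known for PP; compare [Imp11, Wat12, HN21].

Known relativizing arguments show that the theorem is tight in three respects.

- *The exponent $\delta$ cannot be $o(1)$.* Without one-way functions, one can invert $(z,x_1,\dots,x_{10n})\mapsto(x_i,R_z(x_i))_i$ and predict with the key found. This learner has fixed polynomial size and, infinitely often, fails on at most a $1/n$ fraction of keys [IL90, BFKL93].
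- *The heuristics cannot be errorless, even for NP.* They would give a natural property, and hence a learner [CIKK16].
- *PP cannot be replaced by $\oplus\mathbf P$ or $\#\mathbf P$.* Random self-reducibility would put NP in BPP.

**Protocols for a fixed language:** constructions such as [GMW91] treat their hardness assumption as a black box but use the structure of a specific language. Xiao ruled out semi-black-box constructions of this kind outside SZK. He asked about relativizing ones, where the protocol may vary arbitrarily with the oracle. We answer that question.

**Theorem 1.2.** *Fix $\delta>0$ and a language $L$. Suppose $L\in\mathbf{ZK}^{A}$ for every oracle $A$ relative to which some polynomial-time computable class $\{R_z\}$ satisfies item 1 above. Then $L\in\mathbf{SZK}$.*

Item 1 implies hardness in Xiao's sense, so the theorem covers his formulation. Its converse is immediate.

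### 1.2 Our techniques

**Proving Theorem 1.1:** every key $z$ has a random truth table and a random height. A query may compute freely on all tables of low height, and on the tables of keys that it lists explicitly. Longer queries see greater heights. Listing keys is Xiao's device. Revealing randomness in layers comes from [Imp11, HN21, HN22].

A learner of size $t$ cannot see a $t^{-\delta}$ fraction of the tables. We show that these remain pseudorandom despite quantum advice, using a random-subset hybrid in the spirit of [NABT15].

A polynomially longer query misses far fewer tables, and replaces them by random decoys. For a PP computation this replacement is noise applied to a polynomial threshold function, which gives item 3. For item 2 we first find the hidden keys that the simulator uses heavily, as in [Wee06, Xia09, CMY26]. We then optimize over provers, penalizing those that lead the verifier to any other hidden key.

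**Proving Theorem 1.2:** we leave the concepts public and put the rest of the oracle behind passwords. This exploits non-uniformity as in [Xia09, §4.2]. A density argument selects one reduction to Statistical Difference. We remove its random oracle by the method that Nisan and Wigderson [NW94] used for AM.

## 2 Preliminaries

Logarithms are base 2, and $\Delta$ denotes statistical or trace distance. Quantum circuits use Hadamard, T, CNOT and oracle gates. Classical randomized circuits are treated as a special case. The *size* of a circuit is its description length, which also bounds its number of qubits and the total fan-in of its oracle gates.

**PAC learning:** a learner of size $t$ is a two-stage circuit with an arbitrary advice state. Both may depend on the oracle. The first stage has gates for the oracle and for the target $g:\{0,1\}^n\to\{0,1\}$. The second stage receives the resulting state and a uniform $x$, has oracle gates only, and outputs a bit $b$. The advantage is $\mathrm{adv}(g)=2\Pr[b=g(x)]-1$. Learners that output a hypothesis circuit have this form up to polynomial overhead.

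**Zero knowledge:** verifiers are honest, and the honest prover is unbounded. The class $\mathbf{ZK}$ is as in [Xia09]: computational zero-knowledge arguments with negligible errors against non-uniform adversaries. Theorem 1.1 concerns two broader notions. In both, adversaries are uniform polynomial-time machines given the input $x$, and each may violate its bound on finitely many inputs.

A *weak classical argument* has an efficient verifier $V$, an efficient simulator $S$, and polynomial-time computable errors with $\varepsilon_c+\varepsilon_s+\varepsilon_z\le1-1/\mathrm{poly}(|x|)$. On yes instances, $V$ accepts with probability at least $1-\varepsilon_c$, and distinguishers tell its view (coins and messages) from $S(x)$ with advantage at most $\varepsilon_z$. On no instances, cheating provers succeed with probability at most $\varepsilon_s$.

In a *quantum argument*, the verifier applies efficient circuits $V_1,\dots,V_r$ to a private register and a message register. The prover acts on the message register in between. Completeness is $2/3$, and soundness against efficient quantum provers is $1/3$. On yes instances, an efficient simulator $S(x,k)$ outputs a state that efficient quantum distinguishers, given $(x,k)$, tell from the verifier's registers just before $V_k$ with only negligible advantage.

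**Heuristics:** $(L,D)\in\mathbf{HeurP}$ if a deterministic polynomial-time algorithm, given $(x,1^n,1^k)$, errs with probability at most $1/k$ over $x\leftarrow D_n$.

**Cited theorems:** the first two below are from recent preprints. The first is used only for item 3. The second is used only for quantum arguments and EFI pairs.

**Theorem 2.1** ([Ope26a]). *If $p$ is a real polynomial of degree at most $d$ on $\{0,1\}^m$, then $\operatorname{sgn}p$ has average sensitivity at most $8d\sqrt m$.*

**Theorem 2.2** ([Ope26b] for constant error, [LQ26] for arbitrary precision). *From $(1^m,1^k)$ one can compute in polynomial time a quantum oracle circuit $Q$ with the following property. For every $m$-qubit unitary there is a Boolean function $f$ such that $Q^f$ implements it within diamond distance $1/k$.*

The problem $\mathsf{SD}_{\alpha,\beta}$ asks whether the outputs of two classical circuits have distance at least $\alpha$ or at most $\beta$. For constants $0<\beta<\alpha^2<1$ it is SZK-complete [SV03], and lies in $\mathbf{AM}\subseteq\Pi_2^p$. These facts relativize.

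**Theorem 2.3** ([OV07]; relativized in [Xia09, §2]). *If $L\in\mathbf{ZK}^A$, and there are no AIOWF against non-uniform inverters relative to $A$, then $L$ reduces to $\mathsf{SD}^A_{0.99,0.01}$.*

**Theorem 2.4** ([Bra10]). *Circuits of constant depth and size $M$ are $0.01$-fooled by every $k$-wise independent distribution, for some $k=(\log M)^{O(1)}$.*

## 3 Relativizing techniques

Fix an integer $a>1/\delta$ and let $\lambda(\ell)=\lfloor(\log\ell)/a\rfloor$. Let $T(\ell)=2^{2^\ell}$. Only Section 3.3 uses this much time. The rest of Section 3 also holds with $T(\ell)=2^\ell$.

**Definition 3.1.** For every nonempty string $z$, called a *key*, choose independently:

- a uniform *table* $R_z:\{0,1\}^{|z|}\to\{0,1\}$;
- uniform *decoys* $R_z^{(1)},R_z^{(2)},\dots$ of the same shape;
- a *height* $h(z)\ge0$ with $\Pr[h(z)\ge j]=2^{-j}$.

Let $Z_j=\{z:h(z)\ge j\}$. The *view* $\mathcal V_j$ contains, for every $z$, the number $\min(h(z),j)$, the first $j$ decoys, and also $R_z$ if $z\notin Z_j$.

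A query $u$ encodes a machine $M$, an input $y$, a list of keys, and padding. Its *level* is $\lambda(|u|)$. We set $\mathcal O(u)=1$ if $M$ accepts $y$ within $T(|u|)$ steps, given access to $\mathcal V_{\lambda(|u|)}$ and to the tables of the listed keys. Access is limited to keys of length at most $|u|$. Malformed queries list nothing and return 0.

A query of length $O(|z|)$ that lists $z$ computes $R_z(x)$. Two facts follow directly from the definition.

**(F1)** A query $u$ of level at most $i$ is determined by $\mathcal V_i$ and at most $|u|$ listed tables.

**(F2)** Given $\mathcal V_i$, the tables of $Z_i$ are independent and uniform. Now let $j>i$, and condition also on all tables. The keys of $Z_i$ then lie in $Z_j$ independently with probability $2^{i-j}$, and the decoys $R^{(j)}$ are independent and uniform.

**Patched oracles:** let $j>\lambda(s)$ and let $H$ be a set of keys of length at most $s$. On queries of length at most $s$, define $\mathcal O_{j,H}$ like $\mathcal O$, except that a listed key $z\in Z_j\setminus H$ supplies $R_z^{(j)}$ in place of $R_z$.

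This oracle is computable from $\mathcal V_j$ and the tables of $H$. Padding a query to length at least $2^{aj}$ and listing $H$ therefore gives:

**(F3)** In time $\mathrm{poly}(s,2^j,|H|)$ with $\mathcal O$, one can obtain any output bit of a $T(\mathrm{poly}(s))$-time computation on the truth tables of $\mathcal O_{j,H}$ and $Z_j$, restricted to length at most $s$.

**Query mass:** consider a computation of size at most $s$ with oracle $A$, and a set $Y$ of keys. For each oracle gate, take the probability that measuring its query would give a string listing a key of $Y$. Let $w^A(Y)$ be the sum over gates. Then $w^A$ is monotone and subadditive, and $\sum_z w^A(\{z\})\le s$. Lemma A.1 bounds the effect of changing tables of small mass.

*Proof of Theorem 1.1.* Item 1 is Lemma 3.2, item 2 follows from Lemmas 3.5–3.7, and item 3 is Lemma 3.8. Each holds with probability 1, so some oracle satisfies all of them. ∎

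### 3.1 Learning is hard relative to $\mathcal O$

**Lemma 3.2.** *With probability 1, item 1 of Theorem 1.1 holds.*

A *test* is a circuit with an advice state, oracle gates and target gates that outputs a bit.

**Claim 3.3.** *Fix $\mathcal V_i$ and all tables outside $Z=Z_i\cap\{0,1\}^n$, and let $K=|Z|\ge1$. Let $D$ be a test of size at most $s$ whose queries have level at most $i$. Its circuit and advice may depend arbitrarily on the tables of $Z$. For uniform tables, uniform $z\in Z$ and an independent uniform function $U$,*
$$\bigl|\Pr[D^{\mathcal O,R_z}=1]-\Pr[D^{\mathcal O,U}=1]\bigr|=O(s^{5/4}K^{-1/6}).$$

*Proof.* Let $W$ be a uniform subset of $Z$ of size $m=\lceil K^{2/3}\rceil$, and let $z$ be uniform in $W$. Write $\mathcal O^{-Y}$ for the oracle in which the tables of $Y$ are replaced by zero. We run $D$, always chosen according to the original tables, in five experiments.

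| | $G_0$ | $G_1$ | $G_2$ | $G_3$ | $G_4$ |
|---|---|---|---|---|---|
| oracle | $\mathcal O$ | $\mathcal O^{-(W\setminus\{z\})}$ | $\mathcal O^{-W}$ | $\mathcal O^{-W}$ | $\mathcal O$ |
| target | $R_z$ | $R_z$ | $R_z$ | $U$ | $U$ |

*$G_0$ versus $G_1$, and $G_4$ versus $G_3$.* Given $z$ and all tables, each other key lies in $W$ with probability at most $m/K$. So the expected mass of $W\setminus\{z\}$ in $G_0$ is at most $sm/K$. The same bound holds for the mass of $W$ in $G_4$. By Lemma A.1 and concavity, each gap is at most $2s\sqrt{m/K}$.

*$G_2$ versus $G_3$.* Fix $W$ and the tables outside it. This fixes $\mathcal O^{-W}$. The description and advice of $D$ form a state on at most $3s$ qubits. The tables of $W$ are independent, so the chain rule and Holevo's bound give
$$\sum_{z\in W}I(R_z;D)\le I\bigl((R_z)_{z\in W};D\bigr)\le3s .$$
By the quantum Pinsker inequality and concavity, the states $(z,D,R_z)$ and $(z,D,U)$ are within distance $\eta=\sqrt{3s/m}$. The two experiments apply the same operation to these states, so their gap is at most $\eta$.

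*$G_1$ versus $G_2$.* These oracles differ only through the table of $z$. In $G_3$, the key $z$ is uniform in $W$ and, given $W$, independent of the run. Its expected mass there is at most $s/m$.

The mass of $z$ divided by $s$ is the probability of an event: choose a uniform gate index in $[s]$, measure that query, and check whether it lists $z$. Hence the expected mass of $z$ in $G_2$ is at most $s/m+s\eta$. By Lemma A.1 the gap is at most $2s\sqrt{1/m+\eta}$.

Adding the four gaps proves the claim. ∎

*Proof of Lemma 3.2.* Fix a large $n$ and one of the at most $n$ values $i$ that $\lambda$ takes on $[n,2^{n/50}]$. It suffices to treat the largest $t$ in this range with $\lambda(t)=i$.

By Chernoff, $K\ge2^{n-i-1}\ge2^{0.98n-1}$ except with probability $2^{-n}$. Fix such a view $\mathcal V_i$ and the tables outside $Z$. Call a choice of the remaining tables *bad* if some learner of size at most $t$ has advantage above $2^{-n/50}$ on more than half of $Z$. Select such a learner for each bad choice, and any learner otherwise.

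Let $D$ run two independent copies of the learner, check their predictions using target gates, and accept if both are right or both are wrong. It has size at most $t^2$ and queries of level at most $i$. It accepts a target $g$ with probability $(1+\mathrm{adv}(g)^2)/2$.

For the target $U$, let $M_x$ be the observable giving $(-1)^b$ in the learner's second stage. It has norm at most 1, acts on at most $t$ qubits, and does not depend on $U$. Whatever state the first stage produces,
$$|\mathrm{adv}(U)|\le\Bigl\|2^{-n}\sum_x(-1)^{U(x)}M_x\Bigr\|.$$
The tail bound for matrix Rademacher series [Tro12] says that this norm exceeds $v$ with probability at most $2^{t+1}\exp(-2^nv^2/2)$. Integrating gives $\mathbb E\,\mathrm{adv}(U)^2\le2(t+2)2^{-n}$. Claim 3.3 now yields
$$\mathbb E\,\mathrm{adv}(R_z)^2\le2(t+2)2^{-n}+O(t^{5/2}K^{-1/6})\le2^{-n/10}.$$

For a bad choice of tables, the average over $z$ is at least $2^{-n/25}/2$. So bad choices have probability at most $2^{1-3n/50}$. A union bound over $i$ and Borel–Cantelli show that, almost surely, no failure occurs for large $n$.

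Every learner of size $t$ then fails on a fraction of keys at least $2^{-\lambda(t)-2}\ge t^{-1/a}/4\ge t^{-\delta}$. ∎

### 3.2 AIOWF do not exist relative to $\mathcal O$

In this subsection and the next, $j=\lambda(s)+\lceil12\log s\rceil$ and $\mathcal O_H=\mathcal O_{j,H}$.

**Lemma 3.4 (Patching).** *With probability 1 the following holds for all large $s$. Given $1^s$ and an input-free quantum circuit $C$ of size at most $s$, a deterministic polynomial-time algorithm with oracle $\mathcal O$ finds $H$ such that*
$$w^{\mathcal O}(Z_j\setminus H)\le s^{-5}.$$
*In particular, the outputs of $C^{\mathcal O}$ and $C^{\mathcal O_H}$ are within distance $2s^{-2}$.*

*Proof.* Put $\theta=s^{-11}$.

*A small suitable set exists.* Fix $C$, the view $\mathcal V_{\lambda(s)}$ and all tables. This fixes $w^{\mathcal O}$. By (F2),
$$X=\sum_{z\in Z_j}\min\bigl(1,\,w^{\mathcal O}(\{z\})/\theta\bigr)$$
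is a sum of independent $[0,1]$-valued variables, with mean at most $s^{-12}\cdot s/\theta=1$. Hence $\mathbb E e^X\le e^2$ and $\Pr[X>s]\le e^{2-s}$.

There are fewer than $2^{s+1}$ circuits. By Borel–Cantelli, almost surely $X\le s$ for all of them once $s$ is large. The set $B=\{z\in Z_j:w^{\mathcal O}(\{z\})>\theta\}$ then satisfies
$$|B|\le s,\qquad w^{\mathcal O}(Z_j\setminus B)\le s\theta .$$

*The algorithm.* Start with $H=\varnothing$. If $w^{\mathcal O_H}(Z_j\setminus H)\le26s^3\theta$, stop. Otherwise add every $z\in Z_j\setminus H$ with $w^{\mathcal O_H}(\{z\})\ge\theta$, and repeat.

Each round adds at most $s/\theta$ keys. By (F3) it can be carried out exactly, since amplitudes lie in $\mathbb Z[1/\sqrt2,\mathrm i]$. On stopping, Lemma A.1 gives $w^{\mathcal O}(Z_j\setminus H)\le234s^5\theta\le s^{-5}$.

*Termination.* We show that every round that does not stop adds a key of $B$, so there are at most $s+1$ rounds. Let $Y_1=B\setminus H$ and $Y_2=Z_j\setminus(H\cup B)$. Suppose no key of $Y_1$ reaches the threshold. Then $w^{\mathcal O_H}(Y_1)\le s\theta$.

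The oracles $\mathcal O$ and $\mathcal O_{H\cup B}$ differ only through $Y_2$. The oracles $\mathcal O_H$ and $\mathcal O_{H\cup B}$ differ only through $Y_1$. Two applications of Lemma A.1 give
$$\sqrt{w^{\mathcal O_H}(Y_2)}\le\sqrt{w^{\mathcal O_{H\cup B}}(Y_2)}+2s\sqrt{s\theta}\le5s\sqrt{s\theta}.$$
Thus $w^{\mathcal O_H}(Y_1\cup Y_2)\le26s^3\theta$, and the algorithm stops. ∎

Since $s$ may be any upper bound on the size, the error can be made any inverse polynomial. Through the end of Section 3.3, fix an oracle satisfying Lemma 3.4.

**Lemma 3.5.** *Promise-$\mathbf{BQP}^{\mathcal O}$ equals promise-$\mathbf P^{\mathcal O}$. Moreover, suppose a quantum circuit $C^{\mathcal O}$ samples classical pairs $(y,v)$. Given $(C,y,1^k)$, a classical probabilistic polynomial-time oracle algorithm outputs $v'$ with $\Delta((y,v),(y,v'))\le1/k$.*

*Proof.* Patch the circuit. For the first statement, compute the patched acceptance probability by (F3).

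For the second, supply random coins to (F3) and sample $v'$ from the patched distribution conditioned on $y$, with error $2^{-s}$. Answer arbitrarily if $y$ has patched probability zero. Passing from the real distribution to the patched one and back gives total error at most $4s^{-2}+2^{-s}$. ∎

Taking $(y,v)=(f(x),x)$ inverts any circuit $f$. Taking a puzzle and its solution breaks any auxiliary-input one-way puzzle.

### 3.3 Zero knowledge is trivial relative to $\mathcal O$

The algorithms below are correct on all but finitely many inputs. The exceptions can be hardwired.

**Lemma 3.6.** *Every promise problem with a weak classical argument is in promise-$\mathbf P^{\mathcal O}$.*

*Proof.* Let $C_x$ run $S(x)$ and then replay $V$ on the simulated view. Choose a polynomial bound $s\ge|x|$ on its size with $s^{-5}<1-\varepsilon_c-\varepsilon_s-\varepsilon_z$. Patch $C_x$ and put $Y=Z_j\setminus H$.

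Call a view *bad* if replaying $V$ on it makes a query listing a key of $Y$. This is decidable in polynomial time from $x$ and the view. A simulated view is bad with probability at most $s^{-5}$.

Let $V'$ behave like $V$, but reject as soon as it would make such a query. Its behaviour is determined by $\mathcal O_H$ and $Y$. So (F3) computes its maximum acceptance probability $v$, and also the next message of a fixed optimal prover.

On a yes instance, zero knowledge implies that the honest view is bad with probability at most $s^{-5}+\varepsilon_z$. Thus
$$v\ge1-\varepsilon_c-\varepsilon_z-s^{-5}>\varepsilon_s.$$
On a no instance, the optimal prover for $V'$ is uniform and efficient, and it convinces $V$ with probability at least $v$. Thus $v\le\varepsilon_s$. Comparing $v$ with $\varepsilon_s$ decides the problem. ∎

Monitoring a quantum verifier's queries would disturb it, and could increase its acceptance probability. We use a penalty instead.

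**Lemma 3.7.** *Every promise problem with a quantum argument is in promise-$\mathbf P^{\mathcal O}$, and auxiliary-input EFI pairs do not exist.*

*Proof.* Let $C_x$ prepare $S(x,k)$ and apply $V_k$ to it, separately for each $k$. Choose a polynomial bound $s\ge|x|$ on its size, patch it, and put $Y=Z_j\setminus H$.

Regard a prover $P$ as a fixed sequence of channels. Let $\alpha(P)$ be the acceptance probability and $w(P)$ the verifier's mass on $Y$, when the verifier uses $\mathcal O$. Define $\alpha'(P)$ and $w'(P)$ likewise for $\mathcal O_H$. The *score* of $P$ is
$$\sigma(P)=\alpha'(P)-20s\,w'(P).$$
Lemma A.1 and the inequality $2\sqrt v\le20v+1/20$ give, for every $P$,
$$\alpha(P)\ge\alpha'(P)-2\sqrt{s\,w'(P)}\ge\sigma(P)-1/20. \tag{3.1}$$

*The honest prover scores well.* On a yes instance, a distinguisher can run $V_k$ up to a random oracle gate, measure the query, and test whether it lists a key of $Y$. Zero knowledge therefore gives $w(P)\le s^{-5}+\mathrm{negl}(|x|)\le2s^{-5}$ for the honest $P$. Lemma A.1 gives $w'(P)\le18s^{-3}$ and $\alpha'(P)\ge2/3-O(s^{-2})$. Hence $\sigma(P)\ge2/3-O(s^{-2})$.

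*A nearly optimal prover is efficient.* The score depends only on the successive reduced states of the verifier's two registers. Each of these states has a purification with $s$ further qubits. A prover's move preserves the marginal on the verifier's private register. By Uhlmann's theorem, every prover can thus be replaced by a unitary prover with $s$ private qubits and the same score.

Implement each of its at most $s$ moves by Theorem 2.2, with error $s^{-4}$. Every state changes by at most $s^{-3}$, so the score changes by $O(1/s)$.

The resulting provers are specified by Boolean functions on polynomially many bits. A doubly exponential search finds their maximum score $v$ and the lexicographically first maximizer. By (F3) we can compute $v$. We can also evaluate the maximizer's functions in superposition, since each value is a single $\mathcal O$-query. So the maximizer is a uniform quantum polynomial-time prover.

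On yes instances, $v\ge2/3-O(1/s)$. On no instances, soundness and (3.1) give $v\le1/3+1/20$. Comparing $v$ with $1/2$ decides the problem.

*EFI pairs.* These are efficiently preparable states that are statistically far but computationally indistinguishable. Given circuits preparing $\rho_0$ and $\rho_1$, patch the circuit that runs both. Search as above for the synthesized measurement that best distinguishes the patched states. The candidates include an $s^{-4}$-approximation of the Helstrom measurement. The result is an efficient uniform distinguisher with advantage $\Delta(\rho_0,\rho_1)-O(s^{-2})$ on the real states. ∎

### 3.4 PP is easy on average relative to $\mathcal O$

**Lemma 3.8.** *With probability 1, item 3 of Theorem 1.1 holds.*

*Proof.* There are countably many clocked PP machines $N$ and samplers $D$, so fix one of each. Fix $n$ and $k$. Let $s=\mathrm{poly}(n)$ bound the time to run $D(1^n)$ and then one path of $N$ on its output. We may assume that $N$ always tosses $s$ coins.

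Put $i=\lambda(s)$. Let $m$ be the least power of two with $m\ge(9sn^2k^3)^2$, and put $j=i+\log m$ and $\mathcal O'=\mathcal O_{j,\varnothing}$. On input $x$, the heuristic outputs the majority answer of $N^{\mathcal O'}(x)$. By (F3) this takes time $\mathrm{poly}(n,k)$.

Condition on $\mathcal V_i$. On queries of length at most $s$, the oracle $\mathcal O$ is a function of the independent tables
$$X=(R_z)_{z\in Z_i,\ |z|\le s}.$$
By (F2), $\mathcal O'$ is the same function of $X'$, where $X'$ resamples each table independently with probability $1/m$.

Fix the sampler's coins $r$. Let $F_r(X)$ be the number of accepting paths of $N^{\mathcal O}(D^{\mathcal O}(1^n;r))$, minus the number of rejecting paths, minus $1/2$.

Expand this difference over the coins of $N$ and all sequences of oracle answers to $D$ and $N$. Each such choice fixes the queries, whose total length is at most $s$. Its term is plus or minus the indicator that those answers are correct. By (F1), that indicator depends on at most $s$ tables. Lemma A.2 gives
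$$\Pr[\operatorname{sgn}F_r(X)\ne\operatorname{sgn}F_r(X')]\le8s/\sqrt m .$$

The sampler has the same output under $\mathcal O$ and $\mathcal O'$ unless its real run lists a key of $Z_j$. This has probability at most $s/m$. If the outputs and the signs both agree, the heuristic is correct.

Its expected error is therefore at most $9s/\sqrt m\le1/(n^2k^3)$. By Markov, the error exceeds $1/k$ with probability at most $1/(n^2k^2)$ over the oracle. By Borel–Cantelli only finitely many pairs $(n,k)$ fail, and we hardwire the answers on their finite supports.

Every QMA promise problem agrees with a PP language [MW05], and this relativizes.

For $L\in\mathbf{PH}^{\mathcal O}$, the relativizing inclusion $\mathbf{PH}\subseteq\mathbf{BP}\cdot\mathbf{PP}$ [TO92] gives $L'\in\mathbf{PP}^{\mathcal O}$ with $\Pr_r[L'(x,r)=L(x)]\ge0.9$ for all $x$. Run the heuristic for $L'$ on pairs $(x,r)$ with error $1/(10k)$. With probability at least $1-1/k$ over $x$, it returns $L(x)$ for at least a $0.8$ fraction of $r$. Lemma 3.5 makes this algorithm deterministic. ∎

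## 4 Protocols for a fixed language

*Proof of Theorem 1.2.* Draw $\mathcal O$ with $T(\ell)=2^\ell$, and draw independent uniform passwords $\pi_\ell\in\{0,1\}^\ell$. Define
$$A(0,z,x)=R_z(x),\qquad A(1,\pi,u)=\begin{cases}\mathcal O(u)&\text{if }\pi=\pi_{|u|},\\0&\text{otherwise.}\end{cases}$$
We regard all random choices, including heights, as generated by independent fair bits.

For fixed passwords, $A$ satisfies (F1), where $(0,z,x)$ lists $z$ and $(1,\pi,u)$ lists the keys of $u$. The proof of Lemma 3.2 uses only (F1) and (F2). So item 1 holds relative to almost every $A$, and by hypothesis $L\in\mathbf{ZK}^A$.

A non-uniform inverter can take the passwords as advice. It can then translate $A$-circuits into $\mathcal O$-circuits and run the algorithm of Lemma 3.5. So almost surely there are no AIOWF against non-uniform inverters. By Theorem 2.3, $L$ reduces to $\mathsf{SD}^A_{0.99,0.01}$.

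We may assume that the reduction makes no oracle queries, by letting its output circuits perform them. There are countably many reductions, so one of them is correct on all inputs for a set of oracles of positive measure. By the Lebesgue density theorem, we can fix finitely many random bits so that this set has conditional measure at least $0.99$. The next lemma completes the proof. ∎

### 4.1 Removing the oracle

**Lemma 4.1.** *Suppose that, after finitely many random bits are fixed, a polynomial-time map $x\mapsto(C_0,C_1)$ reduces $L$ to $\mathsf{SD}^A_{0.99,0.01}$ with probability at least $0.99$. Then $L\in\mathbf{SZK}$.*

*Proof.* Let $m\ge|x|$ be a polynomial bound on the circuit sizes. Put $\ell_0=\lceil\log m\rceil+c$, where the constant $c\ge20$ is so large that no fixed bit belongs to a password longer than $\ell_0$. Let $A'$ agree with $A$, except that it returns 0 on $(1,\pi,u)$ whenever $|u|>\ell_0$.

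A run of $C_b^{A'}$ is independent of the long passwords. It therefore guesses one with probability at most $m2^{-\ell_0}<10^{-6}$. By Markov, $\Delta(C_b^A,C_b^{A'})\le0.01$ for both $b$, except with probability $2\cdot10^{-4}$.

Since $T(\ell_0)=O(m)$, the oracle $A'$ can be evaluated in time $\mathrm{poly}(m)$ given access to a uniform string $\omega$ of length $2^{O(m)}$. The fixed bits are hardwired. Write $d(\omega)=\Delta(C_0^{A'},C_1^{A'})$. With probability at least $0.98$, we have $d(\omega)\ge0.97$ if $x\in L$, and $d(\omega)\le0.03$ if $x\notin L$.

The problems $\mathsf{SD}_{0.97,0.9}$ and $\mathsf{SD}_{0.2,0.03}$ lie in $\Pi_2^p$ relative to $\omega$, by machines that do not depend on $\omega$. This gives two constant-depth circuits of size $2^{\mathrm{poly}(m)}$ in the bits of $\omega$. One separates $d\ge0.97$ from $d\le0.9$. The other separates $d\ge0.2$ from $d\le0.03$.

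By Theorem 2.4, both are $0.01$-fooled by a $\mathrm{poly}(m)$-wise independent string $\omega_\tau$. The usual polynomial construction computes each bit of $\omega_\tau$ efficiently from a seed $\tau$ of polynomial length. With probability at least $0.97$ over $\tau$, we thus have $d(\omega_\tau)>0.9$ if $x\in L$, and $d(\omega_\tau)<0.2$ otherwise.

Let $C'_b$ choose $\tau$ and output it together with a sample of $C_b^{A'}$ computed from $\omega_\tau$. These circuits have no oracle gates, and
$$\Delta(C'_0,C'_1)=\mathbb E_\tau\,d(\omega_\tau).$$
This is at least $0.87$ for $x\in L$ and at most $0.23$ otherwise. Since $0.87^2>0.23$, we conclude that $L\in\mathbf{SZK}$. ∎

## 5 Open Questions

Xiao also asked about algebrizing and mildly black-box proofs. We do not settle either question. Our oracle depends on each query listing few keys, and a query to a low-degree extension has no such locality.

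We have not optimized the exponent $1/50$. The learning lower bound of [HN22] is close to $2^n$, in a world with AIOWF. Can such a bound coexist with items 2 and 3?

## A Technical lemmas

The first lemma is the hybrid argument of [BBBV97]. The computation may start in any state and may be interleaved with fixed operations of another party.

**Lemma A.1.** *Suppose oracles $A$ and $B$ agree on every query that lists no key of $Y$. For a computation of size at most $s$, the final states under $A$ and $B$ are within distance $2\sqrt{s\,w^A(Y)}$. For every set $X$ of keys,*
$$\Bigl|\sqrt{w^A(X)}-\sqrt{w^B(X)}\Bigr|\le2s\sqrt{w^A(Y)}.$$
*In particular, $w^B(Y)\le9s^2w^A(Y)$.*

*Proof.* Purify the computation. Let $\mu_g$ be the contribution of gate $g$ to $w^A(Y)$. Applying $B$ instead of $A$ to the state of the $A$-run at gate $g$ changes it by at most $2\sqrt{\mu_g}$ in norm. By induction, the two runs always differ in norm by at most
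$$2\sum_g\sqrt{\mu_g}\le2\sqrt{s\,w^A(Y)}.$$
This also bounds the trace distance.

Let $\psi_g$ be the state before gate $g$, and let $\Pi_g$ project onto queries listing a key of $X$. Then $\sqrt{w(X)}$ is the norm of the concatenated vector $(\Pi_g\psi_g)_g$. It has at most $s$ blocks, so the triangle inequality gives the second claim. Taking $X=Y$ gives the third. ∎

The second lemma combines Theorem 2.1 with Peres's bucketing argument [Per04].

**Lemma A.2.** *Let $X$ have finitely many independent coordinates. Let $X'$ resample each coordinate independently with probability $1/m$, for an integer $m\ge1$. If $F$ is nowhere zero and is a sum of functions of at most $d$ coordinates each, then*
$$\Pr[\operatorname{sgn}F(X)\ne\operatorname{sgn}F(X')]\le8d/\sqrt m .$$

*Proof.* Draw independent copies $X^0$ and $X^1$ of $X$. Place each coordinate independently in one of $m$ uniform buckets. For $y\in\{0,1\}^m$, let $X^y$ take the coordinates in bucket $b$ from $X^{y_b}$.

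The function $y\mapsto F(X^y)$ has degree at most $d$. By Theorem 2.1, flipping a uniform bit $b$ of a uniform $y$ changes its sign with probability at most $8d/\sqrt m$. Averaged over all the choices, $(X^y,X^{y\oplus e_b})$ is distributed as $(X,X')$. ∎
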